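\documentclass[twocolumn]{autart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{times}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\tols}{\hat\theta_{\rm ols}}
\newcommand{\twls}{\hat\theta_{\rm wls}}

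\begin{document}
\begin{frontmatter}

\title{Weighted null space fitting beyond Gaussian noise: Locally minimax state-space identification under regular i.i.d.\ noise of unknown law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The prediction error method and weighted null space fitting (WNSF) aim at the Cram\'er-Rao bound for Gaussian noise. With non-Gaussian process and measurement noise one can do better, but the likelihood has no closed form and the noise law is visible only through a deconvolution. This paper determines the best achievable accuracy when the noise is i.i.d.\ with an unknown joint law, and reaches it with three least-squares steps. Reweighting the data by complex exponentials produces a family of Hankel-type matrices with a common left null space. We show that fitting this null space with optimal weights attains the exact local asymptotic minimax risk over small neighborhoods of the system and the noise law. The result covers multivariable systems of known order in an admissible canonical form, sufficiently excited, in open loop or under stabilizing linear feedback, with any external excitation generated from a recorded i.i.d.\ reference. The lower bound requires a regular noise law: a density with all moments, finite weighted Fisher information and a characteristic function without zeros. The optimal covariance never exceeds the Gaussian bound, and it can be smaller by an arbitrarily large factor.
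\end{abstract}

\end{frontmatter}

\section{Introduction}\label{S1}

Methods for identifying linear state-space models are usually judged against the Cram\'er-Rao lower bound (CRLB) for Gaussian noise. The prediction error method (PEM) reaches this bound through non-convex optimization \cite{Ljung}. He, Qin and Hjalmarsson \cite{HQH} pursue it with a few least-squares steps. Their weighted null space fitting (WNSF) method estimates a Hankel matrix non-parametrically and then fits its left null space, using the covariance of the first estimate as a weight.

For non-Gaussian noise, the Gaussian CRLB is no longer a lower bound. A physical system has both process noise and measurement noise, so there are more noise sources than outputs and the noise cannot be recovered from the data. The innovations of the Kalman filter are then uncorrelated but in general dependent. Even for a known noise law, evaluating the likelihood requires a nonlinear filter. For an unknown law, an ill-posed deconvolution is added.

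This paper asks how accurately the system can be identified in that situation, and by what method. The answer to both questions is null space fitting. Independence of the noise over time implies a family of null space equations, of which the familiar Hankel equation is one member. Under the regularity conditions of Section~\ref{S2}, these equations carry all the information about the system in the local minimax sense. Neither the likelihood nor the noise law has to be estimated.

\subsection{Related Work}

WNSF was developed for transfer function models in \cite{Galrinho} and for state-space models in \cite{HQH}. Optimal weighting of null space equations also appears in \cite{SSF,Viberg}. These methods use second-order statistics.

When the noise can be reconstructed from the data, one can estimate its density from residuals and adapt to it. This is classical for ARMA and related models \cite{Kreiss,DKW}, and was recently treated for finite impulse response systems in \cite{LiuMu}. Such residuals are not available here. For hidden states and a parametric noise law, the likelihood can be approximated by particle methods \cite{Schon}. Efficiency results with both latent variables and unknown laws exist for special structures, such as errors-in-variables regression with Gaussian errors \cite{BR} and hidden Markov models with finitely many states \cite{MR}.

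Higher-order cumulants have long been known to satisfy Yule-Walker equations \cite{Mendel}, and the optimal use of a given set of moments is studied in \cite{FP}. Yeredor \cite{Yeredor} replaced cumulants by Hessians of the log characteristic function away from the origin; see \cite{EY} for blind identification. Our tilted covariances are these Hessians up to scaling. Our contribution is not the statistics themselves, but the proof that no estimator improves on their optimal use.

Results of that type are known for models \emph{defined} by moment restrictions \cite{Chamberlain,CF}; see also the bound for instrumental variable estimators in \cite{Hansen}. Our model is defined by independence of unobserved variables, and the main task is to show that the null space equations leave nothing out. From Chamberlain \cite{Chamberlain} we take the idea of proving a minimax bound at a convenient law close to the true one. We are not aware of an earlier attainable efficiency bound for the present model.

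\subsection{Contributions}

(1) We give a WNSF method that needs neither the noise law nor the controller. For i.i.d.\ noise with ten moments it is asymptotically normal, with a covariance $V$ that it estimates consistently (Theorem~\ref{T1}).

(2) For regular noise laws (Assumption~\ref{A4}), we prove that no estimator has a smaller local asymptotic minimax risk (Theorem~\ref{T2}). This is the main result. The key fact is that a perturbation which the null space equations do not detect can be imitated, after slight smoothing, by a change of the noise law.

(3) For regular noise laws, $V$ is at most the Gaussian CRLB. For controllable single-output systems with a fully exciting reference, it is strictly smaller in every direction unless the noise is Gaussian (Theorem~\ref{T3}).

\subsection{Structure}

Section~\ref{S2} contains the model and the assumptions, and Section~\ref{S3} the method. The theorems are stated in Section~\ref{S4} and illustrated in Section~\ref{S5}. Section~\ref{S6} compares the method with others, and Section~\ref{S7} concludes. The theorems are proved in the Appendix.

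\subsection{Notations}

(1) $|\cdot|$ is the Euclidean norm, $\norm{\cdot}$ is the $L^2$ norm of a random variable, and $\vc$ stacks columns. The symbols $\preceq$ and $\prec$ refer to the order of symmetric matrices, and $q$ is the forward shift.

(2) The long-run covariance of a stationary sequence is the sum of its autocovariances over all lags. If $f$ is a function of a stationary process, $f_k$ denotes its shift by $k$ steps.

(3) The Fourier transform is $\hat p(a)=\int \exp(ia^\top e)p(e)\,de$. Constants $c,c'>0$ may change from line to line.

\section{Preliminaries}\label{S2}

Consider the system
\begin{subequations}\label{sys}
\begin{align}
x_{k+1}&=Ax_k+Bu_k+w_k,\\
y_k&=Cx_k+v_k,\\
u_k&=F_r(q)r_k-F_y(q)y_k,
\end{align}
\end{subequations}
with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$ and $y_k\in\R^{n_y}$. Write $z_k=(u_k,y_k)$ and $e_k=(w_k,v_k)\in\R^{n_e}$, where $n_e=n_x+n_y$. The data are $\{r_k,z_k\}_{k=1}^N$. Open loop corresponds to $F_y=0$. Time series, for which $u_k$ and $r_k$ are absent, are included.

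Stack $Y_k=(y_k,\dots,y_{k+n_x})$, $U_k=(u_k,\dots,u_{k+n_x-1})$ and $Z_k=(Y_k,U_k)$. Then
\begin{equation}\label{stack}
Y_k=\cO x_k+\cT U_k+E_k,
\end{equation}
where $\cO$ has block rows $C,CA,\dots,CA^{n_x}$, the block Toeplitz matrix $\cT$ contains the Markov parameters $CA^jB$, and $E_k$ is linear in $e_k,\dots,e_{k+n_x}$.

We use an overlapping canonical form \cite{Ljung}. A Kronecker index, in which zeros are allowed, determines a matrix $S$ that selects $n_x$ rows of $\cO$. The index is admissible if these rows are linearly independent, and the state basis is then fixed by $S\cO=I$. The parameter $\theta$ consists of $B$ and the free rows of $A$ and $C$, each of which is a row of $\cO$. Every observable system has an admissible index. The true parameter is $\theta_\circ$.

\begin{assumption}[System]\label{A1}
The pair $(A,C)$ is observable, and $n_x$ and an admissible index are known. The filters $F_r$ and $F_y$ are proper and rational, $F_r$ is stable, and the loop is internally stable and stationary. The reference $r_k$ is i.i.d.\ with zero mean, identity covariance and finite moments of all orders.
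\end{assumption}

\begin{assumption}[Noise]\label{A2}
The sequence $e_k$ is i.i.d.\ and independent of the reference. Its law $P_\circ$ is unknown, with zero mean and a finite tenth moment.
\end{assumption}

An \emph{instrument} $\iota_k$ is an entry of $z_{k-l}$ for some $l\ge1$, or an entry of $r_{k+l}$ for some integer $l$.

\begin{assumption}[Excitation]\label{A3}
The cross-covariance of $(x_k,U_k)$ with a given set of $n_0$ instruments has full row rank.
\end{assumption}

Such a set exists if $(A,B)$ is controllable and $F_r$ has full row normal rank. For time series, it exists if the realization of the output covariances is minimal.

The next assumption is needed for the lower bound and for the comparison with the Gaussian CRLB, but not for the method.

\begin{assumption}[Regular noise law]\label{A4}
The law $P_\circ$ has moments of all orders and a weakly differentiable density $p$ such that
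\[
\int(1+|e|^2)\frac{|\nabla p|^2}{p}\,de<\infty,\qquad \hat p(a)\ne0\ \ \forall a\in\R^{n_e}.
\]
\end{assumption}

Examples are vectors with independent Laplace or logistic entries, and finite mixtures of centered nondegenerate Gaussian laws. Another is a nondegenerate Gaussian vector plus an independent centered infinitely divisible vector with all moments, such as compound Poisson outliers.

\section{Weighted Null-Space Fitting}\label{S3}

\subsection{Tilted Hankel Matrices}

The rows of $I-\cO S$ span the left null space of $\cO$. Define
\begin{equation}
\cN(\theta)=\bigl(I-\cO(\theta)S\bigr)\begin{bmatrix}I&-\cT(\theta)\end{bmatrix}.
\end{equation}
By \eqref{stack}, $\cN(\theta_\circ)Z_k$ depends only on $e_k,\dots,e_{k+n_x}$.

A \emph{tilt} is a finitely supported sequence $\omega=(\omega_l)_{l\in\mathbb Z}$ of real vectors. It may involve both past and future times. With $\tau_k=\exp(i\sum_l\omega_l^\top z_{k+l})$, define the tilted covariance
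\begin{equation}\label{col}
H(\omega,\iota)=\E[\tau_k]\,\E[Z_k\iota_k\tau_k]-\E[Z_k\tau_k]\,\E[\iota_k\tau_k].
\end{equation}
For $\omega=0$ and past instruments, these vectors are the columns of the usual Hankel matrix of covariances.

\begin{lemma}\label{L1}
Under Assumptions~\ref{A1} and~\ref{A2}, $\cN(\theta_\circ)H(\omega,\iota)=0$ for every tilt and every instrument.
\end{lemma}
\begin{proof}
Put $\eps=\cN(\theta_\circ)Z_k$. Since the system is linear, $\tau_k=\tau'\tau''$, where $\tau'$ depends on $e_k,\dots,e_{k+n_x}$ and $\tau''$ on the remaining noise and the reference. The pairs $(\eps,\tau')$ and $(\iota_k,\tau'')$ are independent. After multiplication by $\cN(\theta_\circ)$, both terms of \eqref{col} equal $\E[\tau']\E[\tau'']\E[\eps\tau']\E[\iota_k\tau'']$.
\end{proof}

Enumerate all pairs $(\omega,\iota)$ with rational $\omega$, beginning with $\omega=0$ and the $n_0$ instruments of Assumption~\ref{A3}. Arrange the list so that the $j$th pair uses only lags $|l|\le cj$ and has $\sum_l|\omega_l|\le cj$. Let $\cH_n$ be the real matrix whose columns are $\E[Z_k]$ and the real and imaginary parts of the first $n$ vectors \eqref{col}. Then
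\begin{equation}\label{null}
\cN(\theta_\circ)\cH_n=0 .
\end{equation}
The column $\E[Z_k]$ is zero. It is included because its estimation error may be correlated with that of the other columns.

\subsection{Multi-Step Least-Squares}

\textbf{Step 1 (Non-parametric estimate):} Let the real vector $F_k$ collect $Z_k$ and the real and imaginary parts of $\tau_k$, $\iota_k\tau_k$, $Z_k\tau_k$ and $Z_k\iota_k\tau_k$ for the first $n$ pairs. Then $\vc\cH_n=\Phi_n(\E F_k)$ for a quadratic map $\Phi_n$. Let $\bar F$ be the average of the available $F_k$, and set
\[
\vc\hat\cH_n=\Phi_n(\bar F),\qquad \hat R_n=\Phi_n'(\bar F)\hat\Omega_n\Phi_n'(\bar F)^\top .
\]
Here $\hat\Omega_n$ estimates the long-run covariance $\Omega_n$ of $F_k$. It is the sample covariance of the means over consecutive batches of length $\lfloor N^{1/3}\rfloor$, multiplied by that length.

\textbf{Step 2 (OLS for $A$ and $C$):} Take the first $n_0$ untilted covariances and split their rows into $H_Y$ and $H_U$. By \eqref{stack},
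\begin{equation}\label{ols}
H_Y=\begin{bmatrix}\cO&\Gamma\end{bmatrix}\begin{bmatrix}SH_Y\\H_U\end{bmatrix},\qquad \Gamma=(I-\cO S)\cT .
\end{equation}
Insert the estimates from Step~1 and solve for $\cO$ and $\Gamma$ by ordinary least-squares (OLS). Read $A$ and $C$ from $\cO$.

\textbf{Step 3 (OLS for $B$):} With $A$ and $C$ fixed, $\Gamma$ is linear in $B$. A second OLS fit completes the estimate $\tols$.

\textbf{Step 4 (WLS for all parameters):} Let $\hat J_n$ be the Jacobian of $\theta\mapsto\vc(\cN(\theta)\hat\cH_n)$ at $\tols$, and put
\begin{align*}
\hat\Lambda_n&=(I\otimes\cN(\tols))\hat R_n(I\otimes\cN(\tols))^\top,\\
\hat Q_n&=(\hat\Lambda_n+I/n)^{-1},\qquad \hat V_n=(\hat J_n^\top\hat Q_n\hat J_n)^{-1}.
\end{align*}
Weighted least-squares (WLS) applied to the linearization of \eqref{null} gives
\begin{equation}\label{wls}
\twls=\tols-\hat V_n\hat J_n^\top\hat Q_n\vc\bigl(\cN(\tols)\hat\cH_n\bigr).
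\end{equation}
If a required inverse does not exist, the method returns zero.

\section{Asymptotic Properties}\label{S4}

\begin{assumption}[Number of columns]\label{A5}
As $N\to\infty$, $n\to\infty$ and $\log n/\log N\to0$.
\end{assumption}

For instance, $n=n_0+\lceil\log N\rceil$ is allowed. Let $J_n$ and $\Lambda_n$ be the population versions of $\hat J_n$ and $\hat\Lambda_n$. For $n\ge n_0$ the matrices
\begin{equation}\label{Vn}
V_n=\bigl(J_n^\top(\Lambda_n+I/n)^{-1}J_n\bigr)^{-1}
\end{equation}
exist and decrease with $n$ (Appendix~\ref{AppA}). Their limit is denoted by $V$.

A \emph{loss} $\ell$ is a bounded, continuous, nonnegative and even function with convex sublevel sets, such as a truncated quadratic form. Let $\mathcal U_\delta$ be the set of pairs $(\theta,P)$, with $P$ of zero mean, such that
\[
|\theta-\theta_\circ|<\delta,\qquad \int(1+|e|^{10})\,|dP-dP_\circ|<\delta .
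\]
We take $\delta$ small enough for the loop to remain stable. The controller and the law of the reference are held fixed. The local risk of an estimator $\hat\theta$ is
\[
\mathcal R_{N,\delta}(\hat\theta)=\sup_{(\theta,P)\in\mathcal U_\delta}\E_{\theta,P}\,\ell\bigl(\sqrt N(\hat\theta-\theta)\bigr).
\]
Let $\mathcal G_V$ denote a centered Gaussian vector with covariance $V$.

\begin{theorem}\label{T1}
Under Assumptions~\ref{A1}--\ref{A3} and~\ref{A5}, $\sqrt N(\twls-\theta_\circ)$ converges in distribution to $\mathcal G_V$, and $\hat V_n\to V$ in probability. For every loss,
\begin{equation}\label{upper}
\lim_{\delta\to0}\limsup_{N\to\infty}\mathcal R_{N,\delta}(\twls)=\E\,\ell(\mathcal G_V).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppA}.
\end{proof}

\begin{theorem}\label{T2}
Under Assumptions~\ref{A1}--\ref{A4}, $V\succ0$. For every sequence of estimators $\hat\theta_N$, every loss and every $\delta>0$,
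\begin{equation}\label{lower}
\liminf_{N\to\infty}\mathcal R_{N,\delta}(\hat\theta_N)\ge\E\,\ell(\mathcal G_V).
\end{equation}
This includes estimators that use the controller and the law of the reference.
\end{theorem}
\begin{proof}
See Appendices~\ref{AppB} and~\ref{AppC}.
\end{proof}

\begin{remark}
Efficiency is meant here in the sense of \cite{Hajek,Chamberlain}: first $N\to\infty$, and then the neighborhood shrinks. We do not claim that $V$ equals the bound computed from smooth submodels through the single law $P_\circ$. Bounds of that kind are not always attainable in semiparametric models \cite{RB}.
\end{remark}

To compare $V$ with the Gaussian CRLB, consider the stationary Kalman predictor $\hat y_k$, with gain $K$, innovations $\nu_k$ and innovation covariance $\Sigma_\nu$. Let $\chi_k$ be the derivative of $\hat y_k$ with respect to $(\theta,K)$ in the direction $(h,\dot K)$. The Gaussian information about $\theta$, for unknown noise covariance, is the matrix $M_G$ given by
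\begin{equation}\label{MG}
h^\top M_Gh=\min_{\dot K}\E[\chi_k^\top\Sigma_\nu^{-1}\chi_k].
\end{equation}

\begin{theorem}\label{T3}
Under Assumptions~\ref{A1}--\ref{A4}, $V^{-1}\succeq M_G$, with equality if $P_\circ$ is Gaussian. Suppose in addition that $n_y=1$, $(A,B)$ is controllable and $F_r$ has full row normal rank. Then $V^{-1}\succ M_G$ whenever $P_\circ$ is not Gaussian.
\end{theorem}
\begin{proof}
See Appendix~\ref{AppD}.
\end{proof}

\section{An Example}\label{S5}

Let $x_{k+1}=ax_k+w_k$ and $y_k=x_k+v_k$, with $0<|a|<1$ fixed and $w_k$ standard Gaussian. Let $v_k$ be independent of $w_k$ and centered Gaussian, with variance $1$ with probability $3/4$ and variance $s^2\ge1$ otherwise. Assumptions~\ref{A1}--\ref{A4} hold.

The output spectrum is at least $s^2/4$, and its derivative with respect to $a$ does not depend on $s$. Whittle's formula gives $M_G\le c\,s^{-4}$.

Put $\eps_k=y_{k+1}-ay_k$, and take $\iota_k=y_{k-1}$ and $\tau_k=\exp(i\omega y_{k-1})$. To first order, the estimated null space equation is a nonzero multiple of the average of $\eps_k\partial_\omega(\tau_k/\E\tau_k)$. Integrating over $0\le\omega\le1$ shows that $\eps_k\sin y_{k-1}$ is a limit of linear combinations of such terms. Its long-run variance is at most $3\E\eps_k^2\le c\,s^2$. Its sensitivity to $a$ has modulus
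\[
|\E[y_k\sin y_{k-1}]|=|a|\,\E[x_k\sin x_k]\,\E[\cos v_k]\ge c',
\]
uniformly in $s$. By \eqref{proj} below, $V\le c\,s^2$. The ratio of the Gaussian CRLB to $V$ therefore grows at least in proportion to $s^2$.

\section{Relations to Other Methods}\label{S6}

\subsection{Subspace Identification and WNSF}

Steps~2 and~3 form an instrumental variable subspace method without a singular value decomposition. The overall plan of a non-parametric fit followed by OLS and WLS is that of \cite{Galrinho,HQH}. The high-order ARX model used there depends on the data only through second-order statistics. Tilted covariances take its place here, and all outputs and parameters are weighted jointly.

\subsection{Prediction Error and Likelihood Methods}

Appendix~\ref{AppD} shows that the Gaussian efficient score for $\theta$, which drives quadratic PEM, is a limit of untilted null space equations. The gain in Theorem~\ref{T3} thus comes from the tilts. Theorem~\ref{T2} also covers methods that estimate the noise density and maximize a simulated likelihood. In the local minimax sense they cannot improve on \eqref{wls}.

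\section{Conclusion}\label{S7}

For state-space models with regular i.i.d.\ noise of unknown law, the best local minimax accuracy is determined by the null space of tilted Hankel matrices, and three least-squares steps attain it. The results are asymptotic, and the choice of tilts for a finite sample has not been studied. The lower bound does not cover noise whose characteristic function has zeros. It also treats the joint law of $(w_k,v_k)$ as unknown, so prior knowledge such as independence of the two sources may permit higher accuracy.

\appendix
\numberwithin{equation}{section}

\section{Asymptotic Normality}\label{AppA}

\subsection{Auxiliary Results}

Let the data be generated by any sequence $(\theta_N,P_N)\in\mathcal U_{\delta_N}$ with $\delta_N\to0$. Population quantities at $(\theta_N,P_N)$ carry a superscript $N$. We write $O_*(a_N)$ for $O_P(N^{o(1)}a_N)$. By Assumption~\ref{A5}, fixed powers of $n$ are $N^{o(1)}$.

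(1) \emph{Rank conditions.} Let $X$ be the cross-covariance of $x_k$ with the first $n_0$ instruments. Then $SH_Y=X+S\cT H_U$, so the regressor in \eqref{ols} has full row rank.

The map $B\mapsto\Gamma$ is injective. Indeed, $\Gamma=0$ puts every column of $\cT$ in the range of $\cO$. By observability, a vector in that range vanishes if its first $n_x$ blocks do. Going through the block columns of $\cT$ from last to first gives $CB=CAB=\dots=CA^{n_x-1}B=0$, hence $B=0$.

Let a dot denote the derivative in a direction $h$. The first $n_0$ columns contribute $-\dot\cO X-(I-\cO S)\dot\cT H_U$ to $J_nh$. If this vanishes, Assumption~\ref{A3} gives $\dot\cO=0$ and $(I-\cO S)\dot\cT=0$. Thus $\dot A=0$, $\dot C=0$ and, by injectivity, $\dot B=0$. Therefore $J_n^\top J_n\succeq cI$ for all $n\ge n_0$.

(2) \emph{Monotonicity.} We have
\begin{equation}\label{var}
h^\top V_n^{-1}h=\sup_b\bigl\{2b^\top J_nh-b^\top\Lambda_nb-|b|^2/n\bigr\}.
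\end{equation}
Padding $b$ with zeros shows that the right side increases with $n$.

(3) \emph{Sample averages.} The loop is uniformly stable near $\theta_\circ$. Truncating its impulse responses at lag $j$ therefore changes $z_k$ by $O(\rho^j)$ in $L^{10}$, for some $\rho<1$. By H\"older's inequality and $|\exp(ia)-\exp(ib)|\le2|a-b|^{1/2}$, each entry of $F_k$ changes by $O(n^{1/2}\rho^{j/2})$ in $L^4$. For $j=\lceil\log^2N\rceil$, the resulting changes in $\bar F$, $\hat\Omega_n$ and $\Omega_n^N$ are smaller than any power of $1/N$. The truncated sequence is $m$-dependent with $m=N^{o(1)}$, and its entries have bounded fourth moments.

For batch length $l$, the entries of $\hat\Omega_n$ then have bias $N^{o(1)}(1/l+l/N)$ and variance $N^{o(1)}l/N$ at most. Hence
\begin{equation}\label{rates}
\bar F-\E F_k=O_*(N^{-1/2}),\quad \hat\Omega_n-\Omega^N_n=O_*(N^{-1/3}).
\end{equation}
For a fixed set of entries, the first error is $O_P(N^{-1/2})$.

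Let $a_N$ be deterministic, with $|a_N|\le N^{o(1)}$ and $a_N^\top\Omega_n^Na_N\to\sigma^2$. Then $\sqrt Na_N^\top(\bar F-\E F_k)$ is asymptotically normal with variance $\sigma^2$. To see this, use blocks of length $\lfloor N^{1/3}\rfloor$ separated by gaps of length $m$. The gaps contribute variance at most $N^{-1/3+o(1)}$. The normalized block sums are independent, and their fourth moments add up to at most $N^{-2/3+o(1)}$, so Lyapunov's theorem applies.

(4) \emph{Continuity.} Noise with law $P_N$ can be coupled so that it converges in $L^{10}$ to noise with law $P_\circ$. With the truncation bound in (3), this gives $J_j^N\to J_j$, $\Lambda_j^N\to\Lambda_j$ and $V_j^N\to V_j$ for each fixed $j\ge n_0$. In particular, (1) holds uniformly for large $N$.

\subsection{Proof of Theorem~\ref{T1}}

\begin{proof}
By (1), $\tols$ is a smooth function of finitely many sample moments near their limits, and it returns $\theta_N$ at the population moments. Thus $\tols-\theta_N=O_P(N^{-1/2})$.

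Put $G_N=V_n^N(J_n^N)^\top(\Lambda_n^N+I/n)^{-1}$. Every matrix inverted here has its norm and the norm of its inverse bounded by a power of $n$. By \eqref{rates}, both $\hat V_n-V_n^N$ and $\hat V_n\hat J_n^\top\hat Q_n-G_N$ are $O_*(N^{-1/3})$. Expanding the polynomial $\cN$ in \eqref{wls} and using \eqref{null} at $(\theta_N,P_N)$, we get
\[
\twls-\theta_N=-G_N\vc\bigl(\cN(\theta_N)(\hat\cH_n-\cH_n^N)\bigr)+O_*(N^{-5/6}).
\]
Linearizing $\Phi_n$ adds an error $O_*(N^{-1})$. The remaining linear term has long-run covariance $\Sigma_N=G_N\Lambda_n^NG_N^\top$. For fixed $j$ and large $N$,
\[
\Sigma_N\preceq V_n^N\preceq V_j^N\to V_j .
\]
By (3), every subsequence has a further subsequence along which $\sqrt N(\twls-\theta_N)$ converges to a centered Gaussian vector with covariance at most $V$. By Anderson's inequality, the limiting risk is at most $\E\ell(\mathcal G_V)$. Since $(\theta_N,P_N)$ was arbitrary, this proves ``$\le$'' in \eqref{upper}.

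Now take $(\theta_N,P_N)=(\theta_\circ,P_\circ)$. Since $G_NJ_n=I$, the Gauss-Markov inequality gives $G_N(\Lambda_n+I/j)G_N^\top\succeq V_j$ for all $j\ge n$. Letting $j\to\infty$ yields $V\preceq\Sigma_N\preceq V_n$, so $\Sigma_N\to V$. This proves the remaining claims.
\end{proof}

\section{What the Null Space Equations Detect}\label{AppB}

From here on, Assumptions~\ref{A1}--\ref{A4} hold. Fix a direction $h$, and let dots denote derivatives in that direction at $\theta_\circ$.

\subsection{Auxiliary Results (The Complete-Data Score)}

Let $\cF_k$ be generated by $(e_j,r_j)$, $j\le k$. A \emph{martingale difference} is an $\cF_0$-measurable $t\in L^2$ with $\E[t|\cF_{-1}]=0$. Let $f$ be a smooth function of finitely many data, with $f$ and its gradient of polynomial growth. The series
\[
\D f=\sum_k\bigl(\E[f_k|\cF_0]-\E[f_k|\cF_{-1}]\bigr)
\]
converges geometrically and defines a martingale difference. It is unchanged if $f$ is shifted, and $\norm{\D f}^2$ is the long-run variance of $f$. For every martingale difference $t$,
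\begin{equation}\label{pair}
\E[t\,\D f]=\sum_k\E[f\,t_k].
\end{equation}

Put $\psi=-\nabla p/p$ and
\[
b_k=(\dot Ax_k+\dot Bu_k,\ \dot Cx_k),\qquad s_k=\psi(e_k)^\top b_k .
\]
The vector $b_k$ depends on $e_k$ only through $v_k$, and only in its first block. Its divergence with respect to $e_k$ is therefore zero, and integration by parts gives
\begin{equation}\label{stein}
\E[f\,s_k]=\E[b_k^\top\nabla_{e_k}f].
\end{equation}
In the same way, $s=s_0$ is a martingale difference. Differentiating \eqref{sys} shows that $\dot z$ is the response of the loop to the noise sequence $b$. Hence the derivative of $\E_{\theta,P_\circ}f$ in the direction $h$ is $\sum_k\E[fs_k]=\E[s\,\D f]$.

Call the entries of $(I\otimes\cN(\theta_\circ))\Phi_n'(\E F_0)(F_0-\E F_0)$, for any $n$, \emph{influence functions}. Then $\Lambda_n$ is the Gram matrix of the corresponding $\D f$. Equation \eqref{null} holds at every $\theta$ near $\theta_\circ$, and differentiating it shows that the entries of $J_nh$ are $-\E[s\,\D f]$. Let $\cM$ be the closed span of all these $\D f$. By \eqref{var},
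\begin{equation}\label{proj}
h^\top V^{-1}h=\sup_{d\in\cM}\bigl\{2\E[sd]-\norm d^2\bigr\}\le\norm s^2 .
\end{equation}
In particular, $V\succ0$.

\subsection{Auxiliary Results (Tilts in the Null Space)}

Let $\cK$ be the space of finitely supported sequences $\alpha_k=(\lambda_{k+1},\mu_k)\in\R^{n_x}\times\R^{n_y}$ that satisfy
\begin{equation}\label{adj}
\lambda_k=A^\top\lambda_{k+1}+C^\top\mu_k\quad\text{for all }k .
\end{equation}
For $\alpha\in\cK$ the state cancels, and
\begin{equation}\label{eps}
\eps(\alpha):=\sum_k\alpha_k^\top e_k=\sum_k\bigl(\mu_k^\top y_k-\lambda_{k+1}^\top Bu_k\bigr).
\end{equation}
Let $\cK_-$ and $\cK_+$ consist of the sequences in $\cK$ supported on $k<0$ and on $k\ge0$, respectively. Let $\cE$ be the $\sigma$-field generated by all $\eps(\alpha)$, and put
\[
\varphi(\alpha)=\prod_k\hat p(\alpha_k),\qquad W(\alpha)=\frac{\exp(i\eps(\alpha))}{\varphi(\alpha)} .
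\]
We write $\partial_\alpha$ for the derivative in the direction $\alpha$.

\begin{lemma}\label{L2}
Let $\gamma\in\cK$, $\alpha\in\cK_-$ and $\beta\in\cK_+$. Then $\cM$ contains $\D f$ whenever $f$ is the real or imaginary part of an entry of
\[
\eps(\gamma),\qquad \partial_\alpha\partial_\beta W(\gamma),\qquad r_0\,(W(\gamma)-1).
\]
\end{lemma}
\begin{proof}
We first show that $\eps(\beta)$ is a linear combination of entries of $\cN(\theta_\circ)Z_k$ with $k\ge0$. Let $\tilde y_0,\dots,\tilde y_{n_x}$ be the blocks of $Y_k-\cT U_k$. Let $O^\dagger$ be a left inverse of the first $n_x$ block rows of $\cO$, and put $X_k=O^\dagger(\tilde y_0,\dots,\tilde y_{n_x-1})$. Then $X_{k+1}=O^\dagger(\tilde y_1,\dots,\tilde y_{n_x})+Bu_k$. Consequently
\[
d_k=(X_{k+1}-AX_k-Bu_k,\ y_k-CX_k)
\]
is a linear function of $Y_k-\cT U_k$ that vanishes on the range of $\cO$. It is thus linear in $\cN(\theta_\circ)Z_k$. By \eqref{adj}, $\eps(\beta)=\sum_k\beta_k^\top d_k$, as claimed.

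The column $\E[Z_k]$ and shift invariance now give the assertion for $\eps(\gamma)$.

By dominated convergence, $\D f$ depends continuously on the tilt when its support is fixed, so real tilts may be used. By \eqref{eps}, $\exp(i\eps(\gamma))$ is of the form $\tau_0$, and $\eps(\alpha)$ is a combination of instruments for every time $k\ge0$. The tilted covariance of $\eps(\beta)$ and $\eps(\alpha)$ is $-\varphi^2\partial_\alpha\partial_\beta\log\varphi$, evaluated at $\gamma$. It vanishes, and linearizing it with respect to $\varphi$ gives the influence function $-\varphi(\gamma)^2\partial_\alpha\partial_\beta W(\gamma)$.

Likewise, for any $\gamma'\in\cK$, the tilted covariance of $\eps(\gamma')$ and $r_0$ has influence function $-i\varphi(\gamma)^2r_0\,\partial_{\gamma'}W(\gamma)$. It remains to use $\varphi\ne0$ and $W(\gamma)-1=\int_0^1(\partial_\gamma W)(a\gamma)\,da$.
\end{proof}

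Write $b_k=b_k^e+\sum_{j\ge0}B_jr_{k-j}$, where $b^e_k$ is the part driven by the noise, and split $s=s^e+s^r$ accordingly. Let $\cM^e\subset\cM$ be the closed span arising from the first two families in Lemma~\ref{L2}. Its elements depend on the noise only. Let $s^*$ be the orthogonal projection of $s^e$ on $\cM^e$, and define
\[
\sigma=\sum_{j\ge0}B_j^\top\psi(e_j),\quad I^e=\norm{s^*}^2,\quad I^r=\norm{\E[\sigma|\cE]}^2 .
\]
Consider $f=r_0^\top\phi$, where the entries of $\phi$ are real combinations of functions $W(\gamma)-1$. Then $\D f$ is orthogonal to $\cM^e$, $\norm{\D f}=\norm\phi$, and $\E[s\,\D f]=\E[\phi^\top\sigma]$. Such $\phi$ are dense among the square-integrable $\cE$-measurable vectors of zero mean, and $\E\sigma=0$. Moreover $s^r$ is orthogonal to $\cM^e$. Hence \eqref{proj} implies
\begin{equation}\label{split}
I^e+I^r\le h^\top V^{-1}h .
\end{equation}

\subsection{The Undetected Part of the Score}

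A change of the noise law changes $\log\varphi(\alpha)$ by a sum $\sum_km_0(\alpha_k)$. The next lemma shows that the part of the score missed by the null space equations acts in exactly this way.

\begin{lemma}\label{L3}
Let $t=s^e-s^*$. There is a $C^\infty$ function $m_0:\R^{n_e}\to\mathbb C$, linear in $h$, with $m_0(0)=0$, $\nabla m_0(0)=0$ and $m_0(-a)=\overline{m_0(a)}$, such that
\begin{equation}\label{ridge}
\sum_k\E[W(\alpha)t_k]=\sum_km_0(\alpha_k)\quad\text{for all }\alpha\in\cK .
\end{equation}
\end{lemma}
\begin{proof}
Denote the left side by $m(\alpha)$. If $\alpha$ is supported in an interval, only times in that interval contribute. Earlier terms vanish by independence, and later terms by the martingale property. Since all moments are finite and $\hat p$ has no zeros, $m$ is $C^\infty$ on every finite-dimensional subspace of $\cK$. It is shift invariant, $m(0)=0$ and $m(-\alpha)=\overline{m(\alpha)}$.

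As $t$ is orthogonal to $\cM^e$, \eqref{pair} shows that $m$ has zero derivative at the origin, and that $\partial_\alpha\partial_\beta m=0$ for $\alpha\in\cK_-$ and $\beta\in\cK_+$. Integrating twice gives
\begin{equation}\label{rect}
m(\gamma+\alpha+\beta)-m(\gamma+\alpha)=m(\gamma+\beta)-m(\gamma).
\end{equation}

By observability, \eqref{adj} can be steered between any two states in $n_x$ steps. There are therefore linear maps $\mathsf L$ and $\mathsf R$ such that $\mathsf L\lambda$ is a finitely supported past that ends in the state $\lambda$, and $\mathsf R\lambda$ is a finitely supported future that starts from it. For $a\in\R^{n_e}$, let $a^-=[A^\top\ C^\top]a$ and $a^+=[I\ \,0]a$ be the states before and after the entry $a$. Using commas for concatenation, define
\[
m_0(a)=m(\mathsf La^-,\,a,\,\mathsf Ra^+)-m(\mathsf La^-,\,\mathsf Ra^-).
\]
Both arguments lie in $\cK$ and are linear in $a$, so $m_0$ has the listed properties.

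For $\alpha\in\cK$, let $\alpha^{(k)}$ agree with $\alpha$ before time $k$ and continue with $\mathsf R\lambda_k$. Then $\alpha^{(k)}=0$ for very negative $k$, and $\alpha^{(k)}=\alpha$ for large $k$. The sequences $\alpha^{(k+1)}$ and $\alpha^{(k)}$ agree before time $k$. By \eqref{rect}, shifted to time $k$, this common past can be replaced by $\mathsf L\lambda_k$ without changing $m(\alpha^{(k+1)})-m(\alpha^{(k)})$. That difference is therefore $m_0(\alpha_k)$. Summing over $k$ proves \eqref{ridge}.
\end{proof}

\section{The Minimax Lower Bound}\label{AppC}

\subsection{Auxiliary Results (Revealing the State)}

We shall reveal the state once every $L$ steps, and must show that this adds little information. Let $\cA_L$ be generated by $r_1,\dots,r_L$ and the $\eps(\alpha)$ with $\alpha\in\cK$ supported in $[1,L]$. Let $\cB_L\supset\cA_L$ be generated by $\cF_0$, by $(r_k,z_k)$ for $1\le k\le L$, and by $x_{L+1}$. The proof below uses two conditionally independent copies, as in filter stability theory \cite{KV}, and a cluster swap \cite{Sheffield}.

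\begin{lemma}\label{L4}
Let the system at $\theta_\circ$ be driven by i.i.d.\ noise with finite variance and a continuous, positive density $\pi$. For a martingale difference $d$, put $T_L=\sum_{k=1}^Ld_k$. Then
\[
\norm{\E[T_L|\cB_L]-\E[T_L|\cA_L]}=o(\sqrt L).
\]
\end{lemma}
\begin{proof}
Bounded martingale differences that depend on finitely many $(e_j,r_j)$ are dense in $L^2$ among all martingale differences. An error $\eta$ in $d$ changes $T_L$ by $\eta\sqrt L$. We may thus assume that $d_k$ is bounded and depends only on times $k-J,\dots,k$. We show that $\Delta=\E[T_L|\cB_L]-\E[T_L|\cA_L]$ then has bounded norm. Let $L\ge n_x$.

By \eqref{adj}, the elements of $\cK$ supported in $[1,L]$ form the annihilator of the sequences $(\xi_{k+1}-A\xi_k,-C\xi_k)_{k=1}^L$. Hence
\[
e_k=e^\circ_k+(\xi_{k+1}-A\xi_k,\,-C\xi_k),\qquad1\le k\le L,
\]
where $e^\circ$, the orthogonal projection of the noise block on the annihilator, is $\cA_L$-measurable. The sequence $\xi_1,\dots,\xi_{L+1}$ is unique by observability. Given $\cA_L$, its density is proportional to $\prod_kT^{k}(\xi_k,\xi_{k+1})$, where
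\[
T^{k}(a,b)=\pi\bigl(e_k^\circ+(b-Aa,-Ca)\bigr).
\]
A change of $\xi_2,\dots,\xi_L$ alters only the interior states, and leaves $z_1,\dots,z_L$ and $x_{L+1}$ unchanged. Thus $\Delta$ is a function of $\cF_0$, $\cA_L$, $\xi_1$ and $\xi_{L+1}$.

Draw a second copy of $\xi$ and of the past, conditionally independent of the first given $\cA_L$, and mark it with a tilde. Since $\E[\Delta|\cA_L]=0$,
\begin{equation}\label{two}
\norm\Delta^2=\E[\Delta T_L]=\frac12\sum_{k=1}^L\E[(\Delta-\tilde\Delta)(d_k-\tilde d_k)].
\end{equation}
Define the straight and crossed weights
\begin{align*}
a_j&=T^{j}(\xi_j,\xi_{j+1})\,T^{j}(\tilde\xi_j,\tilde\xi_{j+1}),\\
a_j^\times&=T^{j}(\xi_j,\tilde\xi_{j+1})\,T^{j}(\tilde\xi_j,\xi_{j+1}).
\end{align*}
Given both copies, declare each $j\in[1,L]$ a \emph{cut}, independently, with probability $\min(a_j,a_j^\times)/a_j$. The joint density of the copies and the cuts has a factor $\min(a_j,a_j^\times)$ for each cut, and a factor $a_j-\min(a_j,a_j^\times)$ for every other $j$. If $j_1<j_2$ are cuts, this density is invariant under exchanging $\xi_j$ and $\tilde\xi_j$ for all $j_1<j\le j_2$.

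Let $G_k$ be the event that there are cuts $j_1<k-J$ and $j_2>k$, and take the nearest ones. The exchange fixes $\Delta$ and $\tilde\Delta$, and swaps $d_k$ with $\tilde d_k$. Hence $G_k$ contributes zero to the $k$th term of \eqref{two}. The Cauchy-Schwarz inequality gives
\begin{equation}\label{cuts}
\norm\Delta\le c\sum_{k=1}^L\bigl(1-\Pr(G_k)\bigr)^{1/2}.
\end{equation}

It remains to show that an interval of length $l$ in $[1,L]$ contains no cut with probability at most $c\exp(-c'l)$. Split it into windows of length $n_x+1$. Choose $R$ so that the noise is bounded by $R$ throughout a window with probability at least $0.9$. Each copy on its own is i.i.d. By Hoeffding's inequality, outside an event of exponentially small probability, each copy is bounded in three quarters of the windows. Both copies are then bounded in half of them.

Consider such a window, starting at $j$. By observability, $\tilde\xi_{j+1}-\xi_{j+1}$ is a fixed linear function of $\tilde e-e$ on the window, so it is bounded. All arguments of $\pi$ in $a_j$ and $a_j^\times$ thus lie in a fixed compact set, and $j$ is a cut with conditional probability at least some $c>0$. This proves the exponential estimate, and \eqref{cuts} is bounded uniformly in $L$.
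\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

\begin{proof}
We construct a parametric family inside $\mathcal U_\delta$ whose information is at most slightly larger than $V^{-1}$.

(1) \emph{A nearby law.} Convolve $(1+|e|)^{-n_e-11}$ with a nonzero, even, nonnegative Schwartz function whose Fourier transform has compact support, and normalize. The resulting density is bounded above and below by multiples of $(1+|e|)^{-n_e-11}$. Let $\zeta_k$ be i.i.d.\ draws from it, multiplied by $\kappa>0$ and independent of $(e,r)$. Let $p'$ be the density of $e_k'=e_k+\zeta_k$.

By continuity of translations in weighted $L^1$, $(\theta_\circ,p')\in\mathcal U_{\delta/2}$ for small $\kappa$. The density $p'$ is smooth and positive, $\hat p'$ has compact support, and
\[
p'(e-a)\le c_\kappa(1+|a|)^{n_e+11}p'(e).
\]
Hence $(\varrho*p')/p'$ is bounded for every Schwartz function $\varrho$. Let $\vartheta$ be a real, even, smooth function of compact support that equals one on the support of $\hat p'$. Since $\hat p'=\vartheta\hat p'$, the function $\psi'=-\nabla p'/p'$ is bounded.

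(2) \emph{The family.} With $m_0$ from Lemma~\ref{L3}, let $\varrho$ be the real Schwartz function with $\hat\varrho=m_0\vartheta$. Put $g_h=(\varrho*p')/p'$. This function is linear in $h$ and bounded, as is its gradient, and
\begin{equation}\label{gh}
\widehat{g_hp'}=m_0\,\hat p' .
\end{equation}
Because $m_0$ and its gradient vanish at zero, $p_h=(1-g_h)p'$ is a positive density with zero mean for small $h$. The pairs $(\theta_\circ+h,p_h)$ then lie in $\mathcal U_\delta$.

Primes now refer to the system at $\theta_\circ$ driven by $(e',r)$. If the states were observed, the score of this family over $L$ steps would be
\[
T_L=\sum_{k=1}^L\bigl(\psi'(e_k')^\top b_k'-g_h(e_k')\bigr).
\]

(3) \emph{The score given $\cA_L'$.} We use the test functions
\[
f=\exp\Bigl(i\eps'(\alpha)+i\sum_{k=1}^L\varpi_k^\top r_k\Bigr),
\]
where $\alpha\in\cK$ is supported in $[1,L]$ and the $\varpi_k$ are real. They determine conditional expectations given $\cA_L'$.

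By linearity, $b_k'=b_k+b_k^\zeta$, where $b^\zeta$ is driven by $\zeta$ alone. Integrate by parts as in \eqref{stein}, first in $e_k'$ and then in $e_k$:
\begin{align*}
\E[f\,\psi'(e_k')^\top b_k']&=i\E[f\,\alpha_k^\top b_k']\\
&=\E\bigl[f\,(s_k+\psi(e_k)^\top b_k^\zeta)\bigr].
\end{align*}
By \eqref{gh}, \eqref{ridge} and the independence of $e$, $\zeta$ and $r$,
\[
\E\Bigl[f\sum_{k=1}^Lg_h(e_k')\Bigr]=\E[f]\sum_{k=1}^Lm_0(\alpha_k)=\E\Bigl[f\sum_{k=1}^Lt_k\Bigr].
\]
Since $s-t=s^*+s^r$, we conclude that
\begin{equation}\label{cancel}
\E[T_L|\cA_L']=\E\Bigl[\sum_{k=1}^L\bigl(s_k^*+s_k^r+\psi(e_k)^\top b_k^\zeta\bigr)\Big|\cA_L'\Bigr].
\end{equation}

The terms $\psi(e_k)^\top b_k^\zeta$ are orthogonal, and their sum has norm at most $c\kappa|h|\sqrt L$, with $c$ independent of $\kappa$. For the other terms, note that $\cA_L'$ is contained in the $\sigma$-field generated by $\cA_L$ and $\zeta$. As $\zeta$ is independent of $(e,r)$, it suffices to bound their conditional expectation given $\cA_L$.

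The part from $s^*$ does not involve the reference and has squared norm at most $LI^e$. The part from $s^r$ equals $\sum_{j=1}^Lr_j^\top\E[\sigma_j|\cA_L]$, since earlier references and later noise are independent of $\cA_L$ and contribute zero mean. Each $\E[\sigma_j|\cA_L]$ is a conditional expectation of $\E[\sigma_j|\cE]$ and does not involve the reference. This part is therefore orthogonal to the first, and has squared norm at most $LI^r$. By \eqref{split},
\begin{equation}\label{info}
L^{-1/2}\norm{\E[T_L|\cA_L']}\le(h^\top V^{-1}h)^{1/2}+c\kappa|h| .
\end{equation}
By Lemma~\ref{L4}, the same bound holds for $\cB_L'$ up to $o(1)|h|$ as $L\to\infty$. The error is uniform in $h$ by linearity.

(4) \emph{A more informative experiment.} Use minimal realizations of $F_r$ and $F_y$, and reveal the state of the whole loop at times $1,L+1,2L+1,\dots$. The data blocks, each with its final state, form a Markov chain. At $h=0$ this chain is stationary and ergodic, being a function of an i.i.d.\ sequence.

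Given the initial state and the reference, the outputs and states of a block have the positive density
\[
\prod_{k=1}^Lp_h(x_{k+1}-A_hx_k-B_hu_k,\ y_k-C_hx_k),
\]
where $A_h,B_h,C_h$ correspond to $\theta_\circ+h$. It is continuously differentiable in $h$, and its logarithmic derivative is bounded by $c_\kappa\sum_k(1+|x_k|+|u_k|)$. This bound has locally bounded fourth moments, so the family is differentiable in quadratic mean with score $T_L$. By Lemma~\ref{L5}(a), so is the transition law of the chain. Its information in the direction $h$ is at most $\norm{\E[T_L|\cB_L']}^2$.

The initial law is continuous in total variation at $h=0$. Indeed, the $v_k$ can steer the outputs, and thereby the state of $F_y$, while $w_0$ steers $x_1$. These two states are thus a surjective linear image of finitely many noise vectors, plus a remainder independent of those vectors. The image has a density that is $L^1$-continuous in $h$. The remainder can be coupled to converge in probability with the reference held fixed, and the state of $F_r$ depends on the reference only. Continuity of translations in $L^1$ gives the claim.

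(5) \emph{Conclusion.} Given $\eta>0$, choose first $\kappa$ small and then $L$ large. By \eqref{info} and Lemma~\ref{L5}(b), the experiment with $\lceil N/L\rceil$ blocks is locally asymptotically normal, with information per sample at most $V^{-1}+\eta I$. Every estimator $\hat\theta_N$ is also an estimator in this experiment. Lemma~\ref{L5}(c) gives \eqref{lower} with $V$ replaced by $(V^{-1}+\eta I)^{-1}$. Let $\eta\to0$.
\end{proof}

\section{Comparison with the Gaussian Bound}\label{AppD}

\subsection{Auxiliary Results}

The noise covariance is positive definite and $(A,C)$ is observable, so $A_K=A-KC$ is stable and $\Sigma_\nu\succ0$. The state prediction error $\tilde x_k$ satisfies
\begin{equation}\label{kal}
\tilde x_{k+1}=A_K\tilde x_k+w_k-Kv_k,\qquad\nu_k=C\tilde x_k+v_k .
\end{equation}
Thus each entry of $\nu_0$ has the form $\sum_{k\le0}\alpha_k^\top e_k$, where $\alpha$ solves \eqref{adj} and decays exponentially. Truncation by the maps $\mathsf L$ and $\mathsf R$ approximates any exponentially decaying solution in $\ell^1$ by elements of $\cK$, and preserves one-sided support. In particular, $\nu_k$ is $\cE$-measurable. Conversely, \eqref{eps} applied to the innovations form gives $\eps(\alpha)=\sum_k\alpha_k^\top(K\nu_k,\nu_k)$.

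At the minimizer in \eqref{MG}, write
\[
\chi_k=\sum_{j\ge1}\Psi_j\nu_{k-j}+\sum_{j\ge0}\Psi_j^rr_{k-j},
\]
and split $h^\top M_Gh=M^e+M^r$ accordingly. The matrix $\dot K$ enters only through a term $CA_K^{j-1}\dot K$ in $\Psi_j$, so the normal equations are
\begin{equation}\label{normal}
\sum_{j\ge1}\Psi_j^\top\Sigma_\nu^{-1}CA_K^{j-1}=0 .
\end{equation}

\subsection{Proof of Theorem~\ref{T3}}

\begin{proof}
Let $f=\nu_0^\top\sum_{j\ge1}\Psi_j^\top\Sigma_\nu^{-1}\nu_j$. By \eqref{kal} and \eqref{normal}, the sum involves only $e_k$ with $k\ge1$, whereas $\nu_0$ involves only $k\le0$. Up to a shift, $f$ is therefore a limit of sums of products $\eps(\alpha)\eps(\beta)=-\partial_\alpha\partial_\beta W(0)$ with $\alpha\in\cK_-$ and $\beta\in\cK_+$. Hence $\D f\in\cM^e$.

The variable $\D f$ is the inner product of $e_0$ with a linear function of earlier noise. So $\norm{\D f}^2$ depends only on the noise covariance. By \eqref{pair} and \eqref{stein}, the same holds for $\E[s\,\D f]$. Both can thus be evaluated for Gaussian noise. In that case the shifts of $f$ add up to the noise-driven part of the efficient score $\sum_k\nu_k^\top\Sigma_\nu^{-1}\chi_k$, and both quantities equal $M^e$. Therefore $I^e\ge M^e$.

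Integration by parts and \eqref{kal} give $\E[\nu_j\sigma^\top]=\Psi_j^r$, with $\Psi_j^r=0$ for $j<0$. The projection of $\E[\sigma|\cE]$ on the linear span of the innovations is thus $\sum_j(\Psi_j^r)^\top\Sigma_\nu^{-1}\nu_j$. Its squared norm is $M^r$, so $I^r\ge M^r$. By \eqref{split}, $V^{-1}\succeq M_G$.

For Gaussian noise, \eqref{null} holds in the innovations model for every $K$. Hence $\E[s\,\D f]$, for any influence function $f$, equals the long-run covariance of $f$ with the efficient score. The Cauchy-Schwarz inequality in \eqref{proj} gives $V^{-1}\preceq M_G$.

Now impose the additional conditions, and suppose that $h^\top V^{-1}h=h^\top M_Gh$ for some $h\ne0$. Then $I^r=M^r$, so $\E[\sigma|\cE]$ equals its linear projection. Let $\tau=\exp(i\sum_j\omega_j\nu_j)$ with $\omega$ finitely supported. Integration by parts gives $\E[\sigma_k\tau]=i\sum_j(\Psi^r_{j-k})^\top\omega_j\E\tau$. Consequently the square-summable sequence
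\[
c_j=\Sigma_\nu^{-1}\E[\nu_j\tau]-i\omega_j\E\tau
\]
satisfies $\sum_j(\Psi^r_{j-k})^\top c_j=0$ for all $k$.

With $G=C(qI-A)^{-1}B$, the transfer function of $\Psi^r$ is
\[
\bigl(1+C(qI-A)^{-1}K\bigr)^{-1}\dot G\,(I+F_yG)^{-1}F_r .
\]
The realization is minimal and canonical, so $\dot G\ne0$. This rational row vector is therefore nonzero almost everywhere on the unit circle, which forces all $c_j$ to vanish. Thus $\partial\E\tau/\partial\omega_j=-\Sigma_\nu\omega_j\E\tau$, and $\nu$ is a Gaussian process. Every $\eps(\alpha)$ is then Gaussian. By Cram\'er's decomposition theorem, so is its independent summand $\alpha_0^\top e_0$. Since $\alpha_0$ can be any vector in $\R^{n_e}$, the law $P_\circ$ is Gaussian.
\end{proof}

\section{Technical Lemmas}\label{AppE}

\begin{lemma}\label{L5}
(a) \emph{\cite{LY}} If a family of laws is differentiable in quadratic mean with score $T$, then so is the family of laws of any statistic $X$, with score $\E[T|X]$.

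(b) \emph{\cite{Roussas}} Consider Markov chains indexed by $h$, with mutually absolutely continuous transition kernels and initial laws that are continuous in total variation at $h=0$. Let the chain at $h=0$ be stationary and ergodic. Suppose that one transition, started from its stationary law, is differentiable in quadratic mean at $h=0$ with information $M$. Then the family is locally asymptotically normal at $h=0$, with information $M$ per transition.

(c) \emph{\cite{Hajek}, \cite[Sec.~3.11]{VW}} Let a family be locally asymptotically normal at $h=0$, at rate $\sqrt N$ and with information at most $M\succ0$. Then, for all estimators $\hat h_N$, every loss and every $\delta>0$,
\[
\liminf_{N\to\infty}\sup_{|h|<\delta}\E_h\,\ell\bigl(\sqrt N(\hat h_N-h)\bigr)\ge\E\,\ell(\mathcal G_{M^{-1}}).
\]
\end{lemma}

Part (c) is usually stated for information equal to $M$. The form above follows by adjoining an independent Gaussian observation that supplies the missing information.

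\end{document}
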